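# How Small a Panel Suffices for Mediation Analysis with Synthetic Controls?

Claude

*Autonomous unpublished manuscript*

**Abstract:** The mediation analysis synthetic control (MASC) method of Mellace and Pasquini estimates direct and indirect effects from panel data. Its guarantee requires a mediator slope common to all units and, for generic data, more donors than pre-intervention periods. We determine how far these requirements can be relaxed when the outcome is polynomial in continuously distributed mediators, with generic coefficients that have factor structures of known rank. For every staggered adoption design, an explicit count tells which direct effects one noiseless panel determines up to finitely many values. No estimator recovers the others. Under simultaneous adoption, one spare observation gives uniqueness. In the MASC model with one treated unit and period, we find the exact number of donors needed, and show that a panel one period too short can admit a Catalan number of different direct effects.

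## 1 Introduction

The synthetic control method (Abadie, Diamond and Hainmueller, 2010) imputes the untreated outcome of a treated unit by a weighted average of donors. Mellace and Pasquini (2019), henceforth MP, adapt it to mediation analysis. Their weights match the covariates, the past outcomes and mediators, and the post-intervention mediator. They bound the bias of the estimated direct effect in a factor model, assuming that all these matches are exact. Huber and Oberhänsli (2026) and Deng, Wei and Ouyang (2026) instead identify average mediation effects by difference-in-differences. Moon and Weidner (2015) identify a constant slope under interactive fixed effects from population moments. Lei and Ross (2023) recover counterfactual means in short panels with many units. Closest to our model, Chernozhukov, Hansen, Liao and Zhu (2018) give the slopes a factor structure of their own and develop inference as both dimensions of the panel grow.

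These results do not say how small the panel may be, although small panels are the reason for using MASC. Its exact-fit assumption gains constraints with every period, so a longer history calls for more donors. MP's derivation also needs all units to respond to the mediator with the same slope. In their application, every state must react in the same way to the price of cigarettes.

We ask what any method can learn from one finite panel. We allow several mediators, polynomial responses, and coefficients that vary over units and periods through known numbers of factors. For generic parameters and continuously distributed mediators, Theorem 1 gives a necessary and sufficient condition for a noiseless panel to determine a direct effect up to finitely many values. When the condition fails, no estimator becomes accurate as the noise vanishes.

The answer is simplest in MP's own model, with one treated unit and one post-intervention period. Suppose there are $p$ covariates, $F\ge2$ latent factors and $T_0>F$ pre-intervention periods. Then the number of donors necessary and sufficient to determine the direct effect from generic noiseless data is
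$$p+F+1+\left\lceil\frac{F+2}{T_0-F+1}\right\rceil. \tag{1.1}$$
Exact fit requires $T_0+1$ in place of the last term. Thus the true requirement falls as the history lengthens, while that of MASC rises.

Our proofs build on the algebraic approach to completing a single low-rank matrix, due to Singer and Cucuringu (2010) and Király, Theran and Tomioka (2015). The rank functions we use are those of Kalai, Nevo and Novik (2016), who also relate them to shifting. Combining such functions by matroid union is a familiar idea in rigidity theory (Whiteley, 1988; Bai, Bang-Jensen and Yan, 2026). Here several low-rank matrices are seen only through one weighted sum. To our knowledge, the exact solution of this problem on staggered designs is new. The examples with many solutions use a theorem of Sottile (1999).

Section 2 presents the model and the results, Section 3 gives a numerical example, and Section 4 concludes. The proofs are in the appendix.

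## 2 The Minimal Panel for Mediation Analysis

### 2.1 Notation and model

We observe $J$ units in $T$ periods and call a pair $(i,t)$ a cell. Adoption is staggered: once the treatment indicator $D_{it}$ equals one, it stays at one. Let $E$ be the set of untreated cells and $M_{it}\in\mathbb R^q$ the observed mediator.

Fix linearly independent polynomials $h_0,\dots,h_K$ on $\mathbb R^q$. The untreated potential outcome at mediator value $m$ is
$$Y_{it}(0,m)=\sum_{k=0}^K\Phi_{k,it}\,h_k(m)+\epsilon_{it},\qquad \Phi_k=X_k\eta_k+\mu_k\lambda_k. \tag{2.1}$$
The $J\times p_k$ matrix $X_k$ holds observed covariates, and its first column may be fixed at one. The $J\times f_k$ loadings $\mu_k$ are unknown, as are the $p_k\times T$ and $f_k\times T$ matrices $\eta_k$ and $\lambda_k$. The numbers $f_k$ are known. Put $r_k=p_k+f_k\ge1$ and
$$R=\sum_k r_k,\qquad F=\sum_k f_k,\qquad C=\sum_k f_k(R-r_k).$$

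Writing $y_{it}=\sum_k\Phi_{k,it}h_k(M_{it})$, we observe
$$Y_{it}=y_{it}+\theta_{it}D_{it}+\epsilon_{it}.$$
In a treated cell, $y_{it}+\epsilon_{it}$ is MP's counterfactual $Y_{it}^{0,M_1}$ and $\theta_{it}$ is their direct effect. The direct effects are unrestricted.

The *MASC model* is the special case with one mediator and
$$y_{it}=\zeta_t+\eta_tX_i+\lambda_t\mu_i+\varphi_tM_{it}$$
in MP's notation, with $p$ covariates and $F$ latent factors. It has $R=p+F+2$ and $C=F$.

The common slope $\varphi_t$ matters for MP's guarantee. Let the untreated outcomes be $\varphi_iM_{it}$, with slope $1$ for the treated unit and slopes $0$ and $2$ for two donors. Let all past mediators equal $1$, and let the post-intervention mediators be $1$, $0$ and $2$, respectively. Equal weights fit exactly for every $T_0$, yet they impute $2$ when the counterfactual is $1$.

**Assumption 1.** For each $k$, the tuple $(X_k,\eta_k,\mu_k,\lambda_k)$ is regular, as defined in Appendix A.

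Regularity excludes a set of Lebesgue measure zero. It is imposed on each $k$ separately, so different coefficients may share covariates, loadings and factors.

**Assumption 2.** Given the covariates and parameters, the array $M=(M_{it})$ has a density.

MP's mediator equation satisfies this when its transitory shocks have a joint density, however its factors and loadings relate to those of the outcome.

### 2.2 Identification of the direct effect

Let $\mathcal V_k$ be the set of matrices of the form $X_k\tilde\eta_k+\tilde\mu_k\tilde\lambda_k$, and let $\mathcal V=\prod_k\mathcal V_k$. A *fit* is any $\tilde\Phi\in\mathcal V$ that reproduces $y_{it}$ on $E$. Fits need not be regular. The *identified set* for a treated cell $c$ is
$$\Theta_c=\Big\{\theta_c+y_c-\sum_k\tilde\Phi_{k,c}h_k(M_c):\ \tilde\Phi\text{ is a fit}\Big\}.$$
It contains the direct effects compatible with the one observed panel when the shocks $\epsilon$ are absent.

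A *subpanel* $P$ is the product of a set of $n>R$ units and a set of $\tau>F$ periods. Its parameter count and its *surplus* are
$$d(P)=\sum_k\big[r_k\tau+f_k(n-r_k)\big],\qquad s(P)=|E\cap P|-d(P).$$
Equivalently,
$$s(P)=(n-R)(\tau-F)-C-\#\{\text{treated cells of }P\}. \tag{2.2}$$
Let $s^*$ be the maximum of zero and all the surpluses. Call $P$ *maximal* if $s(P)=s^*$. There may be no maximal subpanel.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $c=(i_0,t_0)$ be a treated cell.*

*(i) If $c$ lies in no maximal subpanel, then $\Theta_c$ almost surely contains an interval. Moreover, keep the covariates fixed and give the unknown parameters, direct effects and mediators any joint density. Let the shocks be independent of them, with any distribution. Then*
$$\lim_{\delta\downarrow0}\ \sup_{\hat\theta}\ \Pr\big(|\hat\theta-\theta_c|\le\delta\big)=0, \tag{2.3}$$
*where the supremum is over all estimators. The convergence is uniform in the distribution of the shocks.*

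*(ii) If $c$ lies in a maximal subpanel, then $\Theta_c$ is almost surely finite.*

*(iii) Suppose that $s^*>0$, and that every maximal subpanel includes at least $R$ units untreated in period $t_0$ and at least $F$ periods in which unit $i_0$ is untreated. Then almost surely every fit has $\tilde\Phi_{k,c}=\Phi_{k,c}$ for all $k$, so $\Theta_c=\{\theta_c\}$. The conclusion about the coefficients also holds if $c$ is untreated.*

In case (iii) the whole untreated response function of the cell is recovered. The indirect effect is then a known function of the two potential mediators, and imputing the untreated one is an ordinary synthetic control problem. Least squares over a compact parameter set containing the truth recovers $\theta_c$ as $\epsilon\to0$, since each of its limit points is a fit.

**Corollary 1.** *Let Assumptions 1 and 2 hold. Suppose there are $N_0$ donors, and $N_1\ge1$ units that are untreated for $T_0$ periods and then treated for $T_1\ge1$ periods. Put*
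$$\Delta=(N_0-R)(T_0-F)+(N_0-R)T_1+N_1(T_0-F)-C.$$
*If $N_0<R$, or $T_0<F$, or $\Delta<0$, the conclusions of Theorem 1(i) hold for every treated cell. Otherwise every identified set is almost surely finite, and it is a single point if $\Delta>0$.*

Without a mediator we have $K=0$ and $C=0$, and only the familiar conditions $N_0\ge R$ and $T_0\ge F$ remain. The constant $C$ is therefore the number of further observations needed to separate the causal channels.

### 2.3 The number of donors in the MASC model

Take one treated unit and one post-intervention period, which is the panel MP use to compute each set of weights. Define
$$a=N_0-p-F-1,\qquad b=T_0-F+1,$$
so that $\Delta=ab-F-1$. Here we can also settle the boundary case $\Delta=0$.

**Theorem 2.** *In the MASC model with $N_1=T_1=1$, the identified set is a single point for almost all covariates, parameters and mediators if and only if $a\ge1$, $b\ge1$, and one of the following holds:*

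- *$ab\ge F+2$;*
- *$ab=F+1$, with $b=1$ or $F=1$.*

*Suppose instead that $ab=F+1$, $b\ge2$ and $F\ge2$. Then, for almost all covariates, the identified set has at least $\kappa\ge2$ points on a nonempty open set of parameters and mediators. Here $\kappa$ counts the semistandard Young tableaux with $F$ rows and $a+1$ columns in which each of $1,\dots,T_0$ appears $a$ times and $T_0+1$ appears $a-1$ times.*

This proves (1.1). When $a=1$, the count $\kappa$ is the Catalan number $\binom{2F}{F}/(F+1)$. With $p+F+2$ donors and $2F$ pre-intervention periods, that many different direct effects can each explain the data perfectly. One more period almost surely leaves only the true one.

For comparison, let $\epsilon=0$ and $T_0\ge F$, and write $M_t$ for the vector of mediators in period $t$. If weights $w$ satisfy MP's exact-fit equations and the past factors span $\mathbb R^F$, then $(1,-w')$ annihilates the matrix
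$$[\mathbf 1,X,\mu,M_1,\dots,M_{T_0+1}].$$
Generically this matrix has full rank, so exact fit requires $a\ge T_0+1$, even if negative weights are allowed. This requirement is the best possible when $T_0=F$. It exceeds the true threshold for every longer history.

### 2.4 Estimation with transitory shocks

Corollary 1 rules out $N_0<R$ for every $T_0$. We now show that $R$ donors suffice in the general model (2.1) when the noise is fixed and $T_0\to\infty$, the limit that MP consider. Let unit 1 alone be treated, in period $T=T_0+1$.

For candidate loadings $\tilde\mu$, let $Z(m,\tilde\mu)$ be the $J\times R$ matrix whose $k$th block is
$$\operatorname{diag}\big(h_k(m_1),\dots,h_k(m_J)\big)\,[X_k,\tilde\mu_k].$$
Let $v_t$ stack the $t$th columns of all the $\eta_k$ and $\lambda_k$, so that $y_t=Z(M_t,\mu)v_t$.

**Assumption 3.**

(a) The true $\mu$ lies in a known compact set $\mathcal K$, on which any $r_k$ rows of $[X_k,\tilde\mu_k]$ are linearly independent for every $k$.

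(b) Before the intervention, $(M_t,v_t,\epsilon_t)$ is stationary and ergodic, $(M_t,v_t)$ has a density, and $\mathbb E\|Y_t\|^2<\infty$. Given $(M_t,v_t)$, the vector $\epsilon_t$ has mean zero and covariance $\sigma^2I$.

(c) The distribution of $(M_T,v_T,\epsilon_T)$ does not depend on $T_0$, the vector $M_T$ has a density, and $\mathbb E(\epsilon_T\mid M_T)=0$.

Let $\hat\mu$ minimize over $\mathcal K$, up to $o_p(1)$, the criterion
$$\frac1{T_0}\sum_{t\le T_0}\min_v\|Y_t-Z(M_t,\tilde\mu)v\|^2. \tag{2.4}$$
Let $w(m,\tilde\mu)$ be the minimum-norm least-squares weights that express the first row of $Z(m,\tilde\mu)$ through the other rows. These weights may be negative. Define
$$\hat\theta=Y_{1T}-\sum_{j\ge2}w_j(M_T,\hat\mu)Y_{jT}.$$

**Proposition 1.** *Under Assumption 3, for fixed $N_0\ge R$ and $T_0\to\infty$,*
$$\hat\theta-\theta_{1T}=\epsilon_{1T}-\sum_{j\ge2}w_j(M_T,\mu)\epsilon_{jT}+o_p(1).$$

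The leading term has mean zero given $M_T$. The result needs neither exact fit, a common slope, nor overlap in the post-intervention mediator.

## 3 A numerical example

MP's study of Proposition 99 has three covariates, 19 pre-intervention years and 45 donors for the direct effect. Take $p=3$, three latent factors in the intercept, and $N_1=T_1=1$. With a common slope, Theorem 2 applies with $F=3$. If the slope also has one latent factor, then $R=9$, $F=4$ and $C=13$, so $\Delta=(N_0-8)(T_0-3)-14$.

**Table 1.** Donors needed with generic noiseless data.

| Pre-intervention periods | 3 | 4 | 6 | 7 | 19 |
|---|---|---|---|---|---|
| Exact fit with signed weights, common slope | 11 | 12 | 14 | 15 | 27 |
| Unique direct effect, common slope | 11 | 10 | 9 | 8 | 8 |
| Unique direct effect, one factor in the slope | no number suffices | 22 or 23 | 13 | 12 | 9 |

With a common slope, eight donors and six periods can leave five different direct effects. With 19 periods, heterogeneous price responses cost only one more donor. The entry "22 or 23" arises because 22 donors give $\Delta=0$ outside the MASC model, where we prove only finiteness.

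## 4 Conclusions

For generic factor models of known rank with continuously distributed mediators, a count of cells and parameters decides which direct effects a noiseless staggered panel determines up to finite ambiguity. The count is a lower bound for every method. It also shows that neither a common slope nor a donor pool that grows with the history is necessary. We have not characterized uniqueness in every finitely identified design, nor measured how much noise is amplified near the threshold.

# Appendix

## A Derivation of the Jacobian Rank

We use the following facts about semialgebraic sets (Bochnak, Coste and Roy, 1998, Sections 2.8 and 9.3).

- Such a set is finite if it has dimension zero, and null if it has empty interior.
- Its frontier $\overline B\setminus B$ has smaller dimension than $B$.
- The image of a nonempty open set under a polynomial map has dimension equal to the largest Jacobian rank.
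- For a semialgebraic map, the points with $j$-dimensional fibres form a semialgebraic set $B_j$. If $B_j$ is nonempty, its preimage has dimension $j+\dim B_j$.

Fix $k$, drop it from the notation, and put $U=[X,\mu]$. The derivative of $\Phi$ in $(\eta,\mu,\lambda)$ has range $\{UB_1+B_2\lambda\}$, with orthogonal complement
$$\Omega(U,\lambda)=\{\omega\in\mathbb R^{J\times T}:U'\omega=0,\ \omega\lambda'=0\}.$$
For a set $S$ of cells, let $\mathbb R^S$ denote the matrices supported on $S$. The Jacobian rows indexed by $S$ have rank $|S|-\dim(\Omega(U,\lambda)\cap\mathbb R^S)$. Let $\operatorname{rk}(S)$ be the maximum of this rank over all $U$ and $\lambda$.

The maximum is attained almost everywhere, so $\operatorname{rk}$ is the rank function of a matroid and is submodular. Rescaling rows of $U$ by nonzero constants preserves these ranks. Hence fixing a column of ones does not change the maximum.

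We call $(X,\eta,\mu,\lambda)$ *regular* if the following conditions hold.

- **(R1)** Any $r$ rows of $U$ are linearly independent, as are any $f$ columns of $\lambda$.
- **(R2)** For every $S$, the Jacobian rows indexed by $S$ have rank $\operatorname{rk}(S)$.
- **(R3)** For all $A\subseteq S$, the set $\{\tilde\Phi|_S:\tilde\Phi\in\mathcal V_k,\ \tilde\Phi|_A=\Phi|_A\}$ has dimension at most $\operatorname{rk}(S)-\operatorname{rk}(A)$.

**Lemma 1.** *Almost every tuple is regular.*

*Proof.* Conditions (R1) and (R2) fail only on zero sets of nonzero polynomials. Fix an $X$ for which (R2) holds for almost all $(\eta,\mu,\lambda)$. Then $\mathcal V_k|_S$ has dimension $\operatorname{rk}(S)$. Project it to $\mathbb R^A$. The points whose fibres violate the bound in (R3) form a set $B$ of dimension less than $\operatorname{rk}(A)$. Every nonempty open set of parameters has an image in $\mathbb R^A$ of dimension $\operatorname{rk}(A)$. So the parameters mapped into $B$ form a semialgebraic set with empty interior. ∎

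Restoring the index $k$, define
$$g(S)=|S|-\sum_k\operatorname{rk}_k(S),\qquad \gamma(S)=\max_{A\subseteq S}g(A).$$

**Lemma 2.** *The Jacobian of $y|_S$ in the unknown parameters always has rank at most $|S|-\gamma(S)$. If (R2) holds for all $k$, equality holds for almost every $M$.*

*Proof.* Let $\mathcal J_k$ be the Jacobian of $\Phi_k$. The Jacobian of $y$ has blocks $\operatorname{diag}(h_k(M_e))\,\mathcal J_k$, where $e$ runs over cells. By Laplace expansion, its minor with rows $A$ and columns $G_k$ from block $k$ is
$$\sum\pm\prod_k\Big(\det\mathcal J_k[A_k,G_k]\prod_{e\in A_k}h_k(M_e)\Big). \tag{A.1}$$
The sum is over partitions $(A_k)$ of $A$ with $|A_k|=|G_k|$.

Each cell has its own variable $M_e$, and the $h_k$ are linearly independent. The products of $h$'s belonging to different partitions are therefore linearly independent, and no terms cancel. Thus the rows $A$ are independent for almost every $M$ if $A$ splits into sets $A_k$ of independent rows of $\mathcal J_k$. Otherwise they are dependent for every $M$.

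The matroid union theorem (Oxley, 2011, Section 11.3) states that the largest subset of $S$ that splits into independent sets of matroids with rank functions $\operatorname{rk}_k$ has size
$$\min_{A\subseteq S}\Big\{|S\setminus A|+\sum_k\operatorname{rk}_k(A)\Big\}=|S|-\gamma(S).$$
Where (R2) fails, there are only fewer independent sets. ∎

It remains to compute $\gamma$. For rows $i<j$, the *shift* of $S$ moves each $(j,t)\in S$ to $(i,t)$ if that cell is not already in $S$. Column shifts are defined in the same way. A set fixed by all shifts is a *staircase*: it is closed under decreasing either index.

Parts (a) and (b) of the next lemma are elementary facts of bipartite rigidity (Kalai, Nevo and Novik, 2016, Section 3). Part (c) uses the standard description of a shift as a limit of linear maps.

**Lemma 3.**

*(a) For a subpanel $P$, we have $\sum_k\operatorname{rk}_k(P)=d(P)$. If $S\subseteq P$ contains $R$ full rows and $F$ full columns of $P$, then $g(S)=|S|-d(P)$.*

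*(b) Deleting from any set a column with at most $R$ cells, or a row with at most $F$ cells, does not decrease $g$.*

*(c) A shift does not decrease $g$.*

*Proof.* (a) Work at a regular tuple, with $P$ of size $n\times\tau$. The space $\Omega\cap\mathbb R^P$ is a tensor product of dimension $(n-r_k)(\tau-f_k)$. Hence $\operatorname{rk}_k(P)=r_k\tau+f_k(n-r_k)$.

The union of $r_k$ rows and $f_k$ columns of $P$ has exactly this many cells, and it is independent. Indeed, let $\omega\in\Omega$ be supported on it. Every other row of $\omega$ has at most $f_k$ entries, so it vanishes by (R1). Each column then has at most $r_k$ entries and also vanishes.

(b) Suppose the column has $m\le R$ cells. The matrices $UB_1$ supported on that column span $\min(m,r_k)$ dimensions on those cells. Deleting the column therefore lowers $\operatorname{rk}_k$ by at least $\min(m,r_k)$. These numbers sum to at least $m$. The argument for rows uses $B_2\lambda$.

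(c) Let $S^*$ be the shift of $S$ for rows $i<j$, and let $G_z$ be the matrix that adds $z$ times row $j$ to row $i$. As $z\to\infty$, the subspace $G_z\mathbb R^S$ converges to $\mathbb R^{S^*}$, as one checks column by column. For all $U$ and $\lambda$,
$$\dim\big(\Omega(U,\lambda)\cap G_z\mathbb R^S\big)=\dim\big(\Omega(G_z'U,\lambda)\cap\mathbb R^S\big)\ge|S|-\operatorname{rk}_k(S).$$
The dimension of an intersection cannot drop in the limit. Since $|S^*|=|S|$, we get $\operatorname{rk}_k(S^*)\le\operatorname{rk}_k(S)$ for every $k$. Column shifts are symmetric. ∎

In the rest of this appendix and in Appendix B, order the units from latest to earliest adoption, so that $E$ is a staircase.

**Lemma 4.**

*(a) We have $\gamma(E)=s^*$.*

*(b) If $s^*>0$, there is a maximal subpanel $P_0$ for which $S_0=E\cap P_0$ has two properties. It is a staircase containing the first $R$ rows and $F$ columns of $P_0$, and $g(A)<g(S_0)$ for all $A\subsetneq S_0$.*

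*(c) If $c\notin E$ and $\gamma(E\cup\{c\})>\gamma(E)$, then $c$ lies in a maximal subpanel.*

*Proof.* Lemma 3(a) gives $g(E\cap P)\ge s(P)$ for every subpanel. As $g(\emptyset)=0$, we have $\gamma(E)\ge s^*$.

Since $g$ is supermodular, its maximizers among subsets of $E$ are closed under union and intersection. Let $S_0$ be the smallest maximizer and $S_1$ the largest. A shift preserves size and keeps a set inside $E$. By Lemma 3(c), it takes maximizers to maximizers. Every shift therefore fixes $S_0$ and $S_1$, and both are staircases.

If $S_0$ is empty, then $\gamma(E)=0=s^*$. Otherwise, minimality and Lemma 3(b) show that each nonempty column of $S_0$ has more than $R$ cells and each nonempty row more than $F$. These rows and columns form a subpanel $P_0$, and $S_0$ contains its first $R$ rows and $F$ columns. Hence
$$\gamma(E)=|S_0|-d(P_0)\le s(P_0)\le s^*.$$
Equality holds throughout, so $S_0=E\cap P_0$. This proves (a) and (b).

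For (c), choose $A\subseteq E$ with $g(A\cup\{c\})>s^*$. Adding one cell raises $g$ by at most one. So $A$ is a maximizer, and adding $c$ to it raises none of the $\operatorname{rk}_k$. By submodularity the same holds for $S_1\supseteq A$, which gives $g(S_1\cup\{c\})=s^*+1$.

Apply the deletions of Lemma 3(b) to $S_1\cup\{c\}$ for as long as possible. The value of $g$ stays above $s^*$, so $c$ survives. The remaining rows and columns form a subpanel $P$ containing $c$.

The set $S=S_1\cap P$ is a staircase within $P$, with at least $R$ cells in every column and at least $F$ in every row. It therefore contains the first $R$ rows and $F$ columns of $P$, and
$$s(P)\ge|S|-d(P)=g(S)\ge g(S\cup\{c\})-1\ge s^*.\qquad∎$$

## B Identification of $\theta_c$

**Proof of Theorem 1(i).** Lemma 4(c) gives $\gamma(E\cup\{c\})=\gamma(E)$. By Lemma 2, for almost every $M$, appending $y_c$ to $y|_E$ raises the Jacobian rank by one. Both ranks take their largest values and are therefore locally constant. The level set of $y|_E$ through the true parameters is thus locally a manifold on which $y_c$ has a nonzero derivative. So $\Theta_c$ contains an interval.

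For (2.3), first let $\epsilon=0$. Use the parameters, the mediators and the treated outcomes as coordinates. They have a joint density, because replacing $\theta_{it}$ by $y_{it}+\theta_{it}$ preserves Lebesgue measure. For the fixed covariates, (R2) holds at almost all parameter values.

By the constant rank theorem, almost every point has local coordinates in which the data depend only on the first several coordinates and $y_c$ is the next one. Fubini's theorem then shows that any measurable function of the data equals $\theta_c=Y_c-y_c$ with probability zero.

Apply this to the conditional quantiles of $\theta_c$ given the data, at rational levels. Every atom of the conditional distribution is such a quantile, so that distribution is almost surely atomless. Hence
$$\sup_x\Pr(|\theta_c-x|\le\delta\mid\text{data})\to0\quad\text{almost surely},$$
and dominated convergence gives (2.3). Independent shocks only randomize the data, so they cannot increase the supremum in (2.3). ∎

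**Proof of Theorem 1(ii).** Let $P$ be any maximal subpanel and put $S=E\cap P$. Since $s^*\ge g(S)\ge s(P)=s^*$, we have $g(S)=s^*$ and $\operatorname{rk}_k(S)=\operatorname{rk}_k(P)$ for all $k$.

Keep the true $\Phi$ fixed. For $A\subseteq S$, let $\mathcal W_A$ consist of the restrictions $\tilde\Phi|_P$, with $\tilde\Phi\in\mathcal V$, such that $A$ is exactly the set of cells of $S$ where all coefficients of $\tilde\Phi$ and $\Phi$ agree. By (R3),
$$\dim\mathcal W_A\le\sum_k\big[\operatorname{rk}_k(S)-\operatorname{rk}_k(A)\big].$$
Let $\mathcal I_A$ be the set of pairs $(\tilde\Phi|_P,M)\in\mathcal W_A\times\mathbb R^{qJT}$ that satisfy
$$\sum_k(\tilde\Phi_{k,e}-\Phi_{k,e})h_k(M_e)=0\qquad\text{for all }e\in S\setminus A.$$
For fixed $\tilde\Phi|_P$, these are nonzero polynomial equations in disjoint sets of variables. Each lowers the dimension by at least one, so
$$\dim\mathcal I_A\le\dim\mathcal W_A+qJT-|S\setminus A|\le qJT+g(A)-g(S). \tag{B.1}$$
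The right side is at most $qJT$. The fibre of $\mathcal I_A$ over almost every $M$ is therefore finite. Every fit restricts to a point in one of these finitely many fibres. If $c\in P$, it follows that $\Theta_c$ is finite. ∎

**Proof of Theorem 1(iii).** Apply (B.1) to $P_0$ and $S_0$ from Lemma 4(b). For $A\subsetneq S_0$ it gives $\dim\mathcal I_A<qJT$, so the fibre over almost every $M$ is empty. Almost surely, then, every fit agrees with $\Phi$ on $S_0$, coefficient by coefficient.

We now extend this agreement to $c$. Define three parts of the matrix $[X_k,\Phi_k]$:

- $Q_k$ is its upper-left $r_k\times r_k$ block;
- $\ell_{ki}$ is the row vector of the first $r_k$ entries in row $i$;
- $\xi_{kt}$ is the column vector of the first $r_k$ entries in column $t$ of $\Phi_k$.

Let $\bar U_k$ be the first $r_k$ rows of $U_k$, and let $\bar\eta_k$ and $\bar\lambda_k$ be the first $f_k$ columns of $\eta_k$ and $\lambda_k$. Then
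$$Q_k=\bar U_k\begin{pmatrix}I&\bar\eta_k\\0&\bar\lambda_k\end{pmatrix},$$
which is invertible by (R1).

Every fit has the same $Q_k$. It also has the same $\ell_{ki}$ for units of $P_0$ and the same $\xi_{kt}$ for periods of $P_0$. Since $[X_k,\tilde\Phi_k]$ has rank at most $r_k$,
$$\tilde\Phi_{k,it}=\tilde\ell_{ki}Q_k^{-1}\tilde\xi_{kt}\qquad\text{for all }i,t. \tag{B.2}$$

Choose $R$ units $i$ of $P_0$ that are untreated in period $t_0$. For each of them,
$$\sum_kh_k(M_{it_0})\,\ell_{ki}Q_k^{-1}(\tilde\xi_{kt_0}-\xi_{kt_0})=0.$$
This is an $R\times R$ linear system whose matrix does not depend on the fit. The vector $\ell_{ki}Q_k^{-1}$ is row $i$ of $U_k\bar U_k^{-1}$. By (R1) and the expansion (A.1), the determinant is a nonzero polynomial in $M$. So $\tilde\xi_{kt_0}=\xi_{kt_0}$ for all $k$, almost surely.

Likewise, choose $F$ periods $t$ of $P_0$ in which unit $i_0$ is untreated. For each of them,
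$$\sum_kh_k(M_{i_0t})\,(\tilde\ell_{ki_0}-\ell_{ki_0})Q_k^{-1}\xi_{kt}=0.$$
Only the last $f_k$ entries of $\tilde\ell_{ki_0}-\ell_{ki_0}$ can be nonzero. The last $f_k$ entries of $Q_k^{-1}\xi_{kt}$ form column $t$ of $\bar\lambda_k^{-1}\lambda_k$. The same argument shows that this $F\times F$ system is almost surely nonsingular, so $\tilde\ell_{ki_0}=\ell_{ki_0}$.

Equation (B.2) now gives $\tilde\Phi_{k,c}=\Phi_{k,c}$. We did not use that $c$ is treated. ∎

**Proof of Corollary 1.** Consider a subpanel with $R+\alpha$ donors, $n_1$ treated units, $F+\beta$ pre-intervention periods and $\tau_1$ later periods. Then $\alpha+n_1\ge1$ and $\beta+\tau_1\ge1$, and (2.2) gives
$$s=\alpha\beta+\alpha\tau_1+n_1\beta-C.$$

Suppose that $N_0<R$ and the subpanel contains a treated cell, so $\alpha<0$ and $\tau_1\ge1$. Write $s=(\alpha+n_1)\beta+\alpha\tau_1-C$. If $\beta\le0$, then $s<0$. If $\beta\ge1$, deleting the later periods leaves a subpanel of larger surplus. Thus no maximal subpanel contains a treated cell. The case $T_0<F$ is symmetric.

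Now let $N_0\ge R$ and $T_0\ge F$. The whole panel is then a subpanel with surplus $\Delta$. If $\alpha,\beta\ge0$, monotonicity gives $s\le\Delta$. If $\alpha<0$, then
$$s=\alpha(\beta+\tau_1)+n_1\beta-C<N_1(T_0-F)-C\le\Delta,$$
and symmetrically $s<\Delta$ if $\beta<0$.

So no subpanel is maximal when $\Delta<0$. When $\Delta\ge0$, the whole panel is maximal, and every maximal subpanel has at least $R$ donors and $F$ pre-intervention periods. Theorem 1 gives the three conclusions. ∎

## C Derivation of the Threshold in the MASC Model

**Proof of Theorem 2.** Corollary 1 covers every case except $a,b\ge1$ with $ab=F+1$, which we now assume. The treated cell is $(1,T)$, with $T=T_0+1$.

Let a bar denote the image of a vector in the quotient of $\mathbb R^J$ by the column space of $[\mathbf 1,X]$. This quotient has dimension $F+a+1$. Let $y_T^\circ$ be $y_T$ with its unobserved first entry set to zero, and let $e_1$ be the first unit vector. The data determine the subspaces
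$$L_t=\operatorname{span}(\bar y_t,\bar M_t)\quad(t\le T_0),\qquad L_T=\operatorname{span}(\bar y_T^\circ,\bar M_T,\bar e_1).$$
A fit amounts to slopes $\tilde\varphi_t$ and an imputed value $x$ of $y_{1T}$ such that the vectors
$$\bar y_t-\tilde\varphi_t\bar M_t\quad(t\le T_0),\qquad \bar y_T^\circ+x\bar e_1-\tilde\varphi_T\bar M_T \tag{C.1}$$
all lie in some $F$-dimensional subspace $H$.

*The case $b=1$.* Here $T_0=F$ and the quotient has dimension $2F+2$. Generically the vectors $\bar y_t$ and $\bar M_t$ for $t\le F$, together with $\bar M_T$ and $\bar e_1$, form a basis. The first $F$ vectors in (C.1) are then independent and span $H$. The last vector must therefore have coordinate zero on $\bar e_1$, which determines $x$.

*The case $F=1$, $b=2$.* The quotient has dimension three. Generically $L_1$ and $L_2$ are distinct planes, which forces $H=L_1\cap L_2$ to be the true line. The $R$ donor rows of $[\mathbf 1,X,\mu,M_T]$ are generically independent. They determine the coefficients of period $T$, and hence $x$.

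*The case $b\ge2$, $F\ge2$.* We use Theorem 1 of Sottile (1999), which implies the following. Suppose that positive integers $c_j\le m$ sum to $Fm$. Then there are real subspaces of $\mathbb R^{F+m}$, of dimensions $m+1-c_j$, such that the varieties of complex $F$-planes meeting them nontrivially intersect transversally and only in real points. By Pieri's formula, the number of these points is the number of semistandard tableaux of shape $F\times m$ and content $(c_j)$ (Fulton, 1997, Section 9.4).

Take $m=a+1$, $c_1=\dots=c_{T_0}=a$ and $c_T=a-1$. These numbers sum to $Fm$, and the subspaces have the dimensions $2,\dots,2,3$ of the $L_t$. If $a=1$, the last condition is vacuous and any $L_T$ will do. Transversality persists under perturbation. So, on a nonempty open set of tuples $(L_t)$, exactly $\kappa$ planes $H$ meet every $L_t$, and all of them are real.

We next turn these planes into fits. For each such tuple and almost every choice of bases of the $L_t$, each of the finitely many intersections $H\cap L_t$ contains a vector with coefficient one on the first basis vector. The collections of bases with all these properties form a semialgebraic set of positive measure, which therefore has nonempty interior.

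This set is invariant under invertible linear maps of the quotient, so we may take the last basis vector of $L_T$ to be $\bar e_1$. The other basis vectors are the image of the data $(M,y|_E)$ under a surjective linear map. We obtain a nonempty open set $\mathcal O$ of data on which each of the $\kappa$ planes yields a fit through (C.1).

The vectors (C.1) of such a fit span its plane $H$. Otherwise infinitely many $F$-planes would contain them and meet every $L_t$. The $\kappa$ fits are therefore distinct.

To see that their direct effects differ, call $(\Phi,M)\in\mathcal V\times\mathbb R^{JT}$ *exceptional* if another element of $\mathcal V$ gives the same $y$ on all $JT$ cells. If no cell were treated, the whole panel would have surplus one and would be the only maximal subpanel. By Theorem 1(iii), the non-exceptional pairs are dense in $\mathcal V\times\mathbb R^{JT}$.

The exceptional pairs lie in the frontier of the non-exceptional ones. Their dimension is thus less than $\dim\mathcal V+JT=2JT-1$, which is the dimension of the data space. Remove from $\mathcal O$ the closure of their image. On the nonempty open set that remains, the $\kappa$ fits have distinct values of $x$. Its preimage is a nonempty open set of parameters and mediators.

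Finally, we show that $\kappa\ge2$. Filling the rectangle row by row in increasing order gives one tableau, because no letter occurs more than $a$ times. Our hypotheses imply $F\ge a+1$. Rows $a$ and $a+1$ of this tableau are
$$(a,\,a+1,\dots,a+1)\qquad\text{and}\qquad(a+2,\dots,a+2,\,a+3).$$
Exchanging the last entry of row $a$ with the first entry of row $a+1$ gives a second tableau. ∎

## D Derivation of the Estimation Error

**Proof of Proposition 1.** By Assumption 3(a) and the expansion (A.1), for each $\tilde\mu\in\mathcal K$ any $R$ rows of $Z(m,\tilde\mu)$ are independent for almost every $m$. Each summand in (2.4) is therefore continuous at any given $\tilde\mu$ with probability one. It is also bounded by $\|Y_t\|^2$.

Under these two conditions, a stationary ergodic average converges in probability to its expectation uniformly on a compact set, and that expectation is continuous (Newey and McFadden, 1994, Lemma 2.4 and the discussion following it). The limit of (2.4) is
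$$\sigma^2(J-R)+\mathbb E\min_v\|Z(M_t,\mu)v_t-Z(M_t,\tilde\mu)v\|^2.$$
Let $\mathcal K_0$ be the compact set on which the second term vanishes. It contains $\mu$, so $\operatorname{dist}(\hat\mu,\mathcal K_0)\to0$ in probability.

Take $\tilde\mu\in\mathcal K_0$ and write $\tilde U_k=[X_k,\tilde\mu_k]$. Every minor of order $R+1$ of $[Z(m,\tilde\mu),Z(m,\mu)v]$ is a polynomial in $(m,v)$. It vanishes on a set of positive measure, and hence identically.

Let $v$ be zero outside its $k$th block $v^{(k)}$. As in (A.1), the coefficient of every partition of the rows must vanish. Assign any $r_k+1$ rows to block $k$, and $r_l$ other rows to each block $l\ne k$. This is possible because $J\ge R+1$. The minors of the $\tilde U_l$ are nonzero, so every minor of order $r_k+1$ of $[\tilde U_k,U_kv^{(k)}]$ vanishes. Since $v^{(k)}$ is arbitrary, $\tilde U_k$ and $U_k$ have the same column space.

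It follows that $Z(m,\tilde\mu)=Z(m,\mu)G$ for an invertible matrix $G$. Almost surely, the donor rows of $Z(M_T,\mu)$ have rank $R$. On that event $w(M_T,\cdot)$ is constant on $\mathcal K_0$ and continuous near it, and $w(M_T,\mu)$ reproduces the first row exactly.

The distribution of $M_T$ is fixed, so $w(M_T,\hat\mu)-w(M_T,\mu)=o_p(1)$. The donors' outcomes in period $T$ are $O_p(1)$, and $y_{1T}=\sum_{j\ge2}w_j(M_T,\mu)y_{jT}$. Substituting in the definition of $\hat\theta$ gives the result. ∎

## References

Abadie, A., A. Diamond, and J. Hainmueller (2010): "Synthetic Control Methods for Comparative Case Studies: Estimating the Effect of California's Tobacco Control Program," *Journal of the American Statistical Association*, 105, 493–505.

Bai, H., J. Bang-Jensen, and J. Yan (2026): "Sharp Connectivity Thresholds for Mixed Rigidity Packings and Improved Bounds for Highly Connected Orientations of Graphs," arXiv:2609.24463.

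Bochnak, J., M. Coste, and M.-F. Roy (1998): *Real Algebraic Geometry*, Springer.

Chernozhukov, V., C. Hansen, Y. Liao, and Y. Zhu (2018): "Inference for Heterogeneous Effects Using Low-Rank Estimation of Factor Slopes," arXiv:1812.08089.

Deng, Y., H. Wei, and Z. Ouyang (2026): "Difference-in-Differences with a Mediator," arXiv:2604.24049.

Fulton, W. (1997): *Young Tableaux*, Cambridge University Press.

Huber, M., and S. J. Oberhänsli (2026): "Difference-in-Differences for Mediation Analysis Using Double Machine Learning," arXiv:2602.23877.

Kalai, G., E. Nevo, and I. Novik (2016): "Bipartite Rigidity," *Transactions of the American Mathematical Society*, 368, 5515–5545.

Király, F., L. Theran, and R. Tomioka (2015): "The Algebraic Combinatorial Approach for Low-Rank Matrix Completion," *Journal of Machine Learning Research*, 16, 1391–1436.

Lei, L., and B. Ross (2023): "Estimating Counterfactual Matrix Means with Short Panel Data," arXiv:2312.07520.

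Mellace, G., and A. Pasquini (2019): "Mediation Analysis Synthetic Control," arXiv:1909.12073.

Moon, H. R., and M. Weidner (2015): "Linear Regression for Panel with Unknown Number of Factors as Interactive Fixed Effects," *Econometrica*, 83, 1543–1579.

Newey, W. K., and D. McFadden (1994): "Large Sample Estimation and Hypothesis Testing," in *Handbook of Econometrics*, vol. 4, 2111–2245.

Oxley, J. (2011): *Matroid Theory*, 2nd ed., Oxford University Press.

Singer, A., and M. Cucuringu (2010): "Uniqueness of Low-Rank Matrix Completion by Rigidity Theory," *SIAM Journal on Matrix Analysis and Applications*, 31, 1621–1641.

Sottile, F. (1999): "The Special Schubert Calculus Is Real," *Electronic Research Announcements of the American Mathematical Society*, 5, 35–39.

Whiteley, W. (1988): "The Union of Matroids and the Rigidity of Frameworks," *SIAM Journal on Discrete Mathematics*, 1, 237–255.
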